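\documentclass[twoside,leqno,twocolumn]{article}
\usepackage[letterpaper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\er{Erd\H{o}s-R\'{e}nyi}
\def\M{\mathcal{M}}
\def\x{\mathrm{x}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{Influencers and a Single Switch: a Short Proof of the Hardness of Protecting Socially Contagious Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
An accurate count of the people who hold a contagious attribute can reveal whether particular people hold it. Rezaei, Gao and Sarwate showed that, for an Independent Cascade on a supercritical \er~graph, any mechanism with sublinear error exposes the nodes of highest degree. We give a shorter proof. Exchanging the states of two pairs of nodes, and counting the ways to undo the exchange, yields one inequality that holds for all parameters and places the top-ranked nodes in the giant component. This replaces the Stirling approximation, the Chernoff bound and the maximum-degree asymptotics of the original argument. We also show that the original proof's tacit restriction to typical component sizes can be removed in sparse networks with $o(\sqrt n)$ seeds, and that the theorem is false without it when there are many more seeds.
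\end{abstract}

\section{Introduction}\label{sec:intro}

Noise is a weak protection for an attribute that spreads from person to person. Suppose that a clinic publishes an approximate count of the residents who caught an infection. A reader learns whether there was a large outbreak. If she also knows who has the most contacts, she can guess that this person was infected exactly when the outbreak was large.

The main theorem of Rezaei, Gao and Sarwate~\cite[Theorem~4.1]{RGS} says that on \er~graphs this guess is almost always right. Its core is the claim that the nodes of highest degree, the \emph{influencers}, belong to the giant component of the cascade. The proof in~\cite{RGS} estimates the chance that a node of given degree misses that component, applies a Chernoff bound to the number of transmitting edges, and substitutes the asymptotic value of the maximum degree. It treats the neighbors of the node as a uniform sample, independent of the component. That step needs further justification: the component depends on these neighbors, and the node is selected after the whole graph has been seen.

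We avoid the estimate altogether. An influencer outside the giant component has many ways to move one of its edges into that component. The move costs it at most one place in the ranking, and there are few ways to undo it. Hence influencers are rarely outside.

\smallskip
\noindent\textbf{Our Contribution:}
\begin{itemize}\itemsep0pt
\item We reprove the main theorem of~\cite{RGS} as Theorem~\ref{theo:main}, using one double count (Lemma~\ref{lem:switch}). The only outside input is the classical fact, also used in~\cite{RGS}, that a supercritical random graph has one large component and that its other components are small.
\item The proof covers every fixed number $k$ of influencers, where~\cite{RGS} asserts that some $k\ge1$ exists. On a typical network of any supercritical density, the attack makes no error on them, however the seeds are chosen.
\item The proof in~\cite{RGS} takes the average degree to be constant and the component sizes to be typical. We prove the whole theorem in that setting. Proposition~\ref{prop:atypical}, which the main proof does not use, shows that the second convention cannot be dropped in general.
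\end{itemize}

\section{Related Work}\label{sec:related}

Inference attacks on socially contagious attributes were studied by Rezaei and Gao~\cite{RG}. The theorem considered here is due to Rezaei et al.~\cite{RGS}, and so is the observation that the published count reveals the status of the giant component, which we reprove in a few lines. We know of no other proof of the theorem. Their separate results on Chung-Lu networks, hypothesis testing and the Wasserstein mechanism are outside our scope.

Our double count is an instance of the \emph{switching method}; see McKay~\cite{McKay}. The closest uses that we know concern random graphs with a given degree sequence. There, Joos et al.~\cite{JPRR}, Fountoulakis et al.~\cite{FJP} and Addario-Berry et al.~\cite{ARY} use switchings to show that nodes of very high degree share a component, in~\cite{FJP} after percolation. Their switchings rewire two edges and preserve all degrees. Ours moves one edge and only needs to nearly preserve one rank. Joining two components by an edge and recovering that edge as a bridge is an idea from McDiarmid et al.~\cite{MSW}. A related single-edge insertion bound appears in Easo and Hutchcroft~\cite[Proposition~2.6]{EH}.

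\section{Preliminaries}\label{sec:prelim}

\subsection{Data Model}
The network $G=G(n,p)$ has node set $V=\{1,\dots,n\}$, and each pair of nodes is an edge independently with probability $p=p(n)\in(0,1)$. We call it \emph{sparse} if $np=O(1)$. We rank the nodes as $v_1,v_2,\dots$ by decreasing degree in $G$, breaking ties by label. Node $v$ has a sensitive attribute $\x_v\in\{0,1\}$ and is \emph{active} if $\x_v=1$.

\subsection{Contagion Model}
We use the triggering set description of the Independent Cascade~\cite{KKT,RGS}. Fix a transmission rate $q\in(0,1]$. Each edge of $G$ is \emph{triggered} independently with probability $q$, and the triggered edges form a graph $H$ distributed as $G(n,pq)$. Given a set $S$ of $s\ge1$ seeds, a node is active exactly when its component in $H$ contains a seed. The seeds are \emph{uniform} if $S$ is a uniformly random $s$-subset of $V$, independent of $(G,H)$.

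We write $d^H(v)$ for the degree of $v$ in $H$. The components of $H$ are $C^H_1,C^H_2,\dots$ in decreasing order of size, with ties broken by smallest label. If $H$ is connected, $|C^H_2|=0$.

\subsection{Privacy and Utility}
A possibly randomized mechanism $\M$ publishes an estimate $\M(X)$ of $X=\sum_v\x_v$. Its \emph{maximum error} is $e_\M$, so $|\M(X)-X|\le e_\M$. The error is \emph{sublinear} if $e_\M=o(n)$. The attack distinguishes the events
\begin{align*}
B_1&=\{\M(X)\ge |C^H_1|-e_\M\},\\
B_0&=\{\M(X)\le s|C^H_2|+e_\M\}.
\end{align*}
Limits are taken as $n\to\infty$, and w.h.p.\ means with probability tending to $1$.

\section{Switching and the Privacy of Influencers}\label{sec:main}

\subsection{\er~Graphs}
Assume that $npq\ge c$ for a constant $c>1$. By the classical theory of the phase transition~\cite{ER}, there is a constant $\delta>0$ such that w.h.p.
\begin{equation}\label{eq:typical}
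\begin{gathered}
|C^H_1|\ge\delta n,\qquad |C^H_2|\le\log^2 n,\\
\text{and, if $G$ is sparse,}\quad |C^H_1|\le(1-\delta)n.
\end{gathered}
\end{equation}
(Appendix~\ref{app:sizes} records why this also holds when $npq$ varies with $n$.) Let $T$ be the event~\eqref{eq:typical}, that the component sizes are typical.

\begin{theorem}\label{theo:main}
Suppose that $npq\ge c>1$, $s=o(n/\log^2n)$ and $e_\M=o(n)$. Fix any $k\ge1$ and $\epsilon>0$.
\begin{enumerate}\itemsep0pt
\item[(1)] W.h.p.\ the pair $(G,H)$ has the following property. For every seed set, every output of $\M$ and all $i\le k$,
\[
B_1\iff \x_{v_i}=1,\qquad B_0\iff \x_{v_i}=0.
\]
\item[(2)] If the seeds are uniform, then for all $i\le k$ and large enough $n$,
\[
\Pr[\x_{v_i}=1\mid B_1]\ge1-\epsilon.
\]
\item[(3)] If in addition $G$ is sparse, then for all $i\le k$ and large enough $n$,
\[
\Pr[\x_{v_i}=0\mid B_0,\,T]\ge1-\epsilon.
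\]
\end{enumerate}
\end{theorem}

The statement in~\cite{RGS} does not say which randomness is averaged, so we cover both readings. By part (1), given a typical pair $(G,H)$, both conditional probabilities equal $1$ whenever they are defined. Parts (2) and (3) average over $(G,H)$ as well.

The first of our two lemmas carries the argument.

\begin{lemma}\label{lem:switch}
For all $n$, $p$, $q$ and $k<n$,
\begin{equation}\label{eq:switch}
\E\Bigg[\sum_{i\le k:\ v_i\notin C^H_1} d^H(v_i)\,|C^H_1|\Bigg]\le(k+1)n.
\end{equation}
\end{lemma}

\begin{proof}
An outcome $\omega$ gives each pair of nodes one of three states: absent, untriggered or triggered. These states are independent and identically distributed. The left side of~\eqref{eq:switch} is the sum of $\Pr[\omega]$ over all tuples $(\omega,v,u,w)$ such that, in $\omega$,
\[
v\in\{v_1,\dots,v_k\}\setminus C^H_1,\quad vu\in H,\quad w\in C^H_1.
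\]
Given such a tuple, exchange the states of $vu$ and $vw$. The resulting outcome $\omega'$ has $\Pr[\omega']=\Pr[\omega]$, and it has two further properties.

First, $v$ is among the top $k+1$ nodes of $\omega'$. Indeed, its degree in $G$ is unchanged, and only the degree of $w$ can have increased.

Second, $\omega'$ and $v$ determine $w$. The graph $H-v$ is the same in both outcomes, and its largest component is the $C^H_1$ of $\omega$. In $\omega$ no triggered edge joins $v$ to this component, so in $\omega'$ the only such edge is $vw$.

Thus $(\omega',v,u)$ determines the tuple, and each $\omega'$ arises from at most $(k+1)n$ tuples. Summing over $\omega'$ gives~\eqref{eq:switch}.
\end{proof}

\begin{lemma}\label{lem:degree}
For fixed $i$ and $m$, w.h.p.\ $d^H(v_i)\ge m$.
\end{lemma}

\begin{proof}
Fix $D$ and split $V$ into two halves. The nodes of the first half have independent numbers of $G$-neighbors in the second half. Since $p\ge1/n$, each number is at least $D$ with probability bounded away from $0$. So w.h.p.\ at least $i$ nodes, and therefore $v_i$, have degree at least $D$ in $G$. Given $G$, the edges at $v_i$ are triggered independently, so
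\[
\Pr[d^H(v_i)<m]\le\Pr[\Bin(D,q)<m]+o(1).
\]
Now let $D\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
(1) Fix $m$. W.h.p.\ $|C^H_1|\ge\delta n$ and $d^H(v_i)\ge m$ for all $i\le k$. In that case every term of the sum in~\eqref{eq:switch} is at least $m\delta n$. By Markov's inequality,
\[
\Pr\big[\{v_1,\dots,v_k\}\not\subseteq C^H_1\big]\le\frac{k+1}{m\delta}+o(1).
\]
As $m$ is arbitrary, w.h.p.\ $v_1,\dots,v_k\in C^H_1$.

If $C^H_1$ contains a seed, then $X\ge|C^H_1|$ and $B_1$ holds. Otherwise $X\le s|C^H_2|$ and $B_0$ holds. On $T$ and for large $n$ these events are disjoint, because $s\log^2n+2e_\M<\delta n$. So on $T$,
\begin{equation}\label{eq:status}
B_1=\{S\cap C^H_1\ne\emptyset\},\quad B_0=\{S\cap C^H_1=\emptyset\}.
\end{equation}
This proves (1).

(2) By (1), $\Pr[\x_{v_i}=0,\,B_1]=o(1)$. On the other hand, $\Pr[B_1]\ge\Pr[S\cap C^H_1\neq\emptyset]\ge\delta-o(1)$.

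(3) Condition on any pair $(G,H)$ in $T$ and on $B_0$. By~\eqref{eq:status}, $S$ is a uniform $s$-subset of the nodes outside $C^H_1$, of which there are at least $\delta n$. The nodes of $C^H_1$ are inactive, and the component of any other node contains a seed with probability at most
\begin{equation}\label{eq:small}
\frac{s|C^H_2|}{\delta n}=o(1).
\end{equation}
This bound is uniform over $T$, so it survives averaging over $(G,H)$.
\end{proof}

\subsection{Notes on the Hypotheses}\label{sec:notes}
The restrictions in part (3) are those of the proof in~\cite{RGS}. That proof uses the maximum degree of $G(n,p)$ for constant $np$, and it uses typical component sizes to identify $B_0$ with the giant component being inactive. The second step matters because $B_0$ is a rare event when $s$ is large, so atypical graphs may account for most of it. The following is proved in Appendix~\ref{app:atypical}.

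\begin{proposition}\label{prop:atypical}
Assume the hypotheses of Theorem~\ref{theo:main}(3).
\begin{enumerate}\itemsep0pt
\item[(1)] If $s=o(\sqrt n)$, then $\Pr[\x_{v_i}=0\mid B_0]\to1$.
\item[(2)] If $s/(\sqrt n\log n)\to\infty$, $p=100/n$, $q=1$ and $e_\M=0$, then $\Pr[\x_{v_1}=0\mid B_0]\to0$.
\end{enumerate}
\end{proposition}

Thus, for sparse networks with $o(\sqrt n)$ uniform seeds, both inequalities of~\cite{RGS} hold with no extra conditioning. For $s=\lceil n^{3/4}\rceil$, which their hypotheses allow, a restriction such as $T$ is necessary.

The value $\epsilon=0$ is also allowed in~\cite{RGS}. Theorem~\ref{theo:main}(1) attains it, but the averaged form cannot. With positive probability, $G=H$ consists of a three-leaf star and a disjoint path that holds all the seeds. Then $B_1$ occurs and $v_1$ is inactive.

Finally, we keep $q$ fixed because $npq\ge c$ alone is not enough. For $p=1/2$ and $q=4/n$, the node $v_1$ is isolated in $H$ with probability at least $e^{-4}-o(1)$.

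\section{Conclusion and Future Work}
The exposure of influencers in \er~graphs follows from one exchange of two pairs of nodes, with no need to know how fast the top degrees grow. The price is a weaker rate: our bound decays like the inverse of the degree, whereas the calculation in~\cite{RGS} aims at exponential decay. The theorem itself asserts no rate.

We have not proved the averaged bound in part (3) for unbounded $np$. The proof in~\cite{RGS} does not treat that case either, and parts (1) and (2) do hold there. It would also be interesting to find a similar switching for the Linear Threshold model.

\appendix
\section{Component Sizes}\label{app:sizes}
Write $\lambda=npq$. Suppose first that $1<c\le\lambda=O(1)$, and let $y$ be the positive solution of $1-y=e^{-\lambda y}$. Then $y$ is bounded away from $0$ and $1$. The tail bounds of Bollob\'as and Riordan~\cite{BR}, specialized to graphs, state that for fixed $\gamma>0$ and any $L=L(n)\to\infty$ with $L\le n$,
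\begin{equation}\label{eq:BR}
\begin{aligned}
\Pr\big[\,\big||C^H_1|-yn\big|\ge\gamma n\,\big]&\le e^{-\Omega(n)},\\
\Pr\big[|C^H_2|>L\big]&\le ne^{-\Omega(L)}.
\end{aligned}
\end{equation}

For $\lambda\ge100$ and $L\ge1$, the usual union bounds give
\begin{equation}\label{eq:dense}
\begin{aligned}
\Pr\big[|C^H_1|\le n/2\big]&\le e^{-n},\\
\Pr\big[|C^H_2|>L\big]&\le ne^{-L}.
\end{aligned}
\end{equation}
For the first bound, if $|C^H_1|\le n/2$, then some union of components has between $n/4$ and $3n/4$ nodes. This has probability at most $2^ne^{-3\lambda n/16}$. For the second, counting spanning trees bounds the expected number of components of size $j\le n/2$ by
\[
\binom nj j^{j-2}\Big(\frac\lambda n\Big)^{j-1}e^{-\lambda j/2}\le n\big(\lambda e^{1-\lambda/2}\big)^j\le ne^{-2j},
\]
and we sum over $j>L$. Taking $L=\log^2n$ in \eqref{eq:BR} and~\eqref{eq:dense} gives~\eqref{eq:typical} for all $\lambda\ge c$.

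\section{Proof of Proposition~\ref{prop:atypical}}\label{app:atypical}

\subsection{Few Seeds}
\begin{proof}
Choose $\delta$ with $2\delta\le y\le1-2\delta$. Let $T'$ be the event that $\delta n\le|C^H_1|\le(1-\delta)n$ and $|C^H_2|\le\sqrt n$. Since $s\sqrt n=o(n)$, both \eqref{eq:status} and~\eqref{eq:small} hold on $T'$. Hence $\Pr[\x_{v_i}=1\mid B_0,T']\to0$.

By~\eqref{eq:BR}, $T'$ fails with probability $e^{-\Omega(\sqrt n)}$. Since $B_0$ holds whenever the seeds miss $C^H_1$,
\[
\Pr[B_0]\ge\Pr[T']\,(\delta-s/n)^s=e^{-o(\sqrt n)}.
\]
So $\Pr[T'\mid B_0]\to1$, and the claim follows.
\end{proof}

\subsection{Many Seeds}
\begin{proof}
Here $G=H$ and $B_0=\{X\le s|C^H_2|\}$. Let $t=\lceil n/s\rceil$. If two prescribed disjoint paths on $t$ nodes are both components, then $s|C^H_2|\ge n$ and $B_0$ holds. Therefore
\[
\Pr[B_0]\ge p^{2t}(1-p)^{2tn}=e^{-o(\sqrt n)}.
\]
Let $U$ be the event that $|C^H_1|>n/2$, $|C^H_2|\le\sqrt n$ and $C^H_1$ contains a seed. By~\eqref{eq:dense}, $U$ fails with probability at most $e^{-n}+ne^{-\sqrt n}+2^{-s}$. So $\Pr[U\mid B_0]\to1$.

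Both $U$ and $B_0$ are determined by $S$ and the partition of $V$ into components. Condition on any such data for which $U$ holds. It suffices to show that $v_1\in C^H_1$ with probability tending to $1$, uniformly in the data. Under this conditioning, a part with $j$ nodes induces $G(j,p)$ conditioned on being connected. Let $D$ be the least positive integer with $n4^D/D!\le1$. Then $D\to\infty$, $D=O(\log n)$ and $n4^D/D!>4/D$.

Consider a node $v$ in a part with $2\le j\le\sqrt n$ nodes. The graph $G(j,p)$ is a tree, and so connected, with probability at least $j^{j-2}p^{j-1}(1-p)^{n/2}$. By the Pr\"ufer code, the degree of $v$ in a uniform spanning tree is distributed as $1+\Bin(j-2,1/j)$. A union bound over spanning trees shows that $G(j,p)$ is connected and gives $v$ degree at least $D$ with probability at most
\[
j^{j-2}p^{j-1}\Pr[Z\ge D-1],
\]
where $Z$ is the sum of independent $\Bin(j-2,1/j)$ and $\Bin(j,p)$ variables. For large $n$, $Z$ is a sum of independent indicators with total mean at most $2$, so $\Pr[Z\ge D-1]\le2^{D-1}/(D-1)!$. Also $(1-p)^{n/2}=\Omega(1)$. The conditional probability that some node outside $C^H_1$ has degree at least $D$ is therefore
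\[
O\big(n2^{D-1}/(D-1)!\big)=O(D2^{-D})=o(1).
\]

Now consider the part $C^H_1$. Being connected and having a node of degree at least $D$ are both increasing events. By Harris's inequality~\cite{Harris}, increasing events are positively correlated, so we may drop the conditioning on connectivity in a lower bound. Take two disjoint sets of $h=\lfloor n/4\rfloor$ nodes in this part. Each node of the first independently has exactly $D$ neighbors in the second with probability at least
\[
\frac{((h-D)p)^D}{D!}(1-p)^h=\Omega(20^D/D!).
\]
Since $n20^D/D!>5^D/D\to\infty$, w.h.p.\ one of them does. So w.h.p.\ $v_1$ lies in $C^H_1$, and it is then active.
\end{proof}

\end{document}
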